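\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{comma,square,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}

\title{Min-Max Regret of Proper Linear Prediction for Every Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An online algorithm is proper if it fixes a weight vector before it sees the input. Moroshko and Crammer~\cite{MC} found that their weighted last-step min-max algorithm for the squared loss is proper, and left other losses open. We determine the min-max regret of proper algorithms against a ball of radius $U$ in $\reals^d$, for every convex loss with bounded slope on $[-U,U]$. Unless predicting zero is always optimal, the regret divided by $\ln T$ converges to exactly $d/(2\alpha)$, where $\alpha$ is the exp-concavity constant of the loss. Exp-concavity is therefore necessary for logarithmic regret. For $d\ge2$ and every horizon we also give a formula for the regret. It is tight up to universal constants, a factor of three in the radius, and an additive term independent of $T$. For the squared loss, the algorithm of Moroshko and Crammer turns out to be min-max optimal. For the hinge loss the rate is $\min\{T,\,d^{1/4}\sqrt{UT},\,U\sqrt T\}$, and for the logistic loss we close the gap left by Hazan, Koren and Levy~\cite{HKL}. Finally, we find the min-max excess risk of proper estimators in bounded linear regression.
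\end{abstract}

\end{frontmatter}

\section{Introduction}

Online linear prediction is a repeated game. In each of $T$ rounds a learner receives an input $\vx_t\in\reals^d$, predicts a real number, and pays a convex loss that depends on a label. Its regret is the amount by which its total loss exceeds that of the best weight vector of norm at most $U$. The learner is {\em proper} if it chooses a vector $\vw_t$ before seeing the input and then predicts $\vw_t^\top\vx_t$. Every algorithm for online convex optimization is of this kind, and properness is required whenever the purpose of learning is to output a linear model.

For the squared loss with labels in $[-Y,Y]$, the forecaster of Vovk~\cite{Vovk01}, Azoury and Warmuth~\cite{AW} and Forster~\cite{Forster} has regret about $dY^2\ln T$, but it is not proper. Moroshko and Crammer~\cite{MC} repaired Forster's last-step min-max problem by weighting the examples, and observed that its solution, called \texttt{WEMM}, is proper. Their bound replaces $Y^2$ with the largest loss of the competitor, which can reach $(U+Y)^2$. They left general losses and classification for future work. Two questions follow. Is the larger factor the true cost of being proper? And what takes its place for other losses?

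We answer both. First, for every nontrivial convex loss the min-max regret of proper algorithms divided by $\ln T$ tends to $d/(2\alpha)$, where $\alpha$ is the exp-concavity constant (Theorem~\ref{thm:exact}). Exp-concavity has long been the standard sufficient condition for logarithmic regret~\cite{HAK}. We show that it is necessary for each loss separately, and that it gives the exact constant. This constant is $d(U+Y)^2$ for the squared loss and $de^U/2$ for the logistic loss. Improper algorithms achieve $dY^2$ and $d/2$.

Second, this limit says little when $\alpha$ is tiny or zero, as it is in classification. We therefore give a formula for every horizon, in terms of a one-dimensional modulus of the loss (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It yields the rate of the squared, hinge and absolute losses in all parameters, and the rate of the logistic loss for horizons up to exponential in $U$. For the last three losses a regime $d^{1/4}\sqrt{UT}$ appears, which improves on the $U\sqrt T$ bound of gradient descent whenever $d\ll U^2$.

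Both results rest on one mechanism. Frequent easy examples can hold the best weight vector far from the origin. A proper learner must follow it there, and rare examples can then probe any part of the loss, even a part that an improper learner would never visit. Our formula accounts for the number of easy examples that each probe requires. A new algorithm, which nests exponential weights at several scales, shows that no adversary can do substantially better.

\section{Problem Setting}
\label{sec:setting}

Let $\cL$ be a family of convex functions $\ell:\reals\to\reals$, one for each label. For example, the squared loss is the family $\{(z-y)^2:|y|\le Y\}$. On round $t$ the algorithm picks $\vw_t\in\reals^d$. The adversary then reveals an input with $\|\vx_t\|\le1$ and a loss $\ell_t\in\cL$. For $U>0$ the min-max regret is
\[
R_T(U)=\inf_{\rm alg}\ \sup_{(\vx_t,\ell_t)_{t\le T}}\left[\sum_{t=1}^T\ell_t(\vw_t^\top\vx_t)-\min_{\|\vu\|\le U}\sum_{t=1}^T\ell_t(\vu^\top\vx_t)\right].
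\]
It is nonnegative and nondecreasing in $d$. The algorithm knows $\cL$, $U$ and $T$. Our lower bounds use random sequences that do not depend on the algorithm, so they also apply to the expected regret of randomized algorithms.

Three numbers describe the loss on $[-U,U]$. With suprema over $\ell\in\cL$, $|z|\le U$ and subgradients $g\in\partial\ell(z)$, the first two are
\[
G=\sup|g|~,\qquad P=\sup\,(-gz)~.
\]
We call $P$ the {\em pull}, since it measures how strongly one example can favor a longer weight vector. If $P=0$ then zero minimizes every loss and $R_T(U)=0$. {\em We assume throughout that $G<\infty$ and $P>0$.} The third number is the exp-concavity constant $\alpha$. It is the largest $a\ge0$ for which $e^{-a\ell}$ is concave on $[-U,U]$ for all $\ell\in\cL$.

A {\em test} is a tuple $(\ell,z,g,s)$ with $\ell\in\cL$, $s>0$, $|z|+s\le U$ and $g\in\partial\ell(z)$. Given $0<\eps\le1$, its {\em cost} is
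\[
W=\big[\ell(z+s)+\ell(z-s)-2\ell(z)\big]+\eps\,(P+|gz|)~,
\]
and its {\em value} is $g^2s^2/W$. The bracket measures curvature. Without the second term the value would tend to $\ell'(z)^2/\ell''(z)$ as $s\to0$. The second term charges $\eps P$ per round, as the adversary needs about $1+|gz|/P$ rounds to present the test once. Let $\psi_\eps(r)$ be the supremum of the values of all tests with $s\le r$. Our formula is
\begin{equation}
M_T(U)=\inf_{0<\eps\le1}\big\{\eps PT+\Gamma(\eps)\big\}~,\qquad
\Gamma(\eps)=d\sum_{j\ge0}\psi_\eps\big(4^{-j}\delta\big)~,\qquad\delta=\frac{U}{\sqrt d}~.
\label{formula}
\end{equation}
Below, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{A Nested Exponential-Weights Algorithm}
\label{sec:alg}

Fix $\eps\in(0,1]$ and put $\bar\psi(r)=\psi_\eps(r)+Gr$. The algorithm uses a learning rate of order $1/\bar\psi(r)$ to choose between weight vectors at scale $r$. The next lemma shows that the loss is curved enough to support this rate.

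\begin{lemma}
\label{lem:loss}
Let $\ell\in\cL$, let $z,z+s\in[-U,U]$ with $s\neq0$, and let $g\in\partial\ell(z)$. Define
\[
B(s)=\ell(z+s)-\ell(z)-gs~,\qquad K(s)=B(s)+\eps\,(P+|gz|+|gs|)~.
\]
(a) If $gs\le0$ then $|gs|\le2\,(B(s)+P+|gz|)$. (b) In all cases $g^2s^2\le24\,\bar\psi(|s|)\,K(s)$.
\end{lemma}
The proof is in \ref{app:loss}. The bracket in the cost of a test equals $B(s)+B(-s)$. Hence part (a), together with $W\ge\eps P$, gives
\begin{equation}
\eps|g|s\le2W\qquad\textrm{and}\qquad\psi_\eps(r)\le\min\left\{\frac{2Gr}{\eps},\ \frac{G^2r^2}{\eps P}\right\}.
\label{crude}
\end{equation}
In particular $\bar\psi$ is finite and nondecreasing, and it tends to zero with $r$.

\subsection{Scales and learning rates}

For $i\ge0$ let $\Psi_i=2^{-i}\bar\psi(\delta)$ and $\eta_i=10^{-6}/\Psi_i$. Set $r_0=\delta$ and $r_{i+1}=4^{-n_i}r_i$, where $n_i$ is the least positive integer for which $\bar\psi(r_{i+1})\le\Psi_{i+1}$. We use the levels $i=0,\ldots,J$ with $J=\lceil\log_4T\rceil$, so that $r_{J+1}\le U/T$. Define the even convex function
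\[
\phi(s)=\sum_{i=0}^J\eta_iH_{r_i}(s)~,\qquad
H_r(s)=\begin{cases}s^2&|s|\le r\\2r|s|-r^2&|s|>r~.\end{cases}
\]

\begin{lemma}
\label{lem:scales}
(a) The function $\phi$ is $\frac1{32G}$-Lipschitz. (b) For $0<|s|\le\delta$ we have $\phi(s)\le10^{-5}s^2/\bar\psi(|s|)$, and for all $s$ we have $\phi(s)\le2\phi(\delta)|s|/\delta$. (c) $\sum_in_i\Psi_i\le2\sum_{j\ge0}\bar\psi(4^{-j}\delta)$.
\end{lemma}
\begin{proof}
The ratio $r_i/\Psi_i$ is at most $1/G$ for $i=0$, and it at least halves at each step. Since $H_r$ is $2r$-Lipschitz, this gives (a). If $r_{k+1}<|s|\le r_k$ then
\[
\sum_i\frac{H_{r_i}(s)}{\Psi_i}\le s^2\sum_{i\le k}\frac1{\Psi_i}+2|s|\sum_{i>k}\frac{r_i}{\Psi_i}
\le\frac{2s^2}{\Psi_k}+\frac{4|s|r_{k+1}}{\Psi_{k+1}}\le\frac{10s^2}{\Psi_k}\le\frac{10s^2}{\bar\psi(|s|)}~.
\]
The second claim of (b) follows from $H_r(s)\le2r|s|$ and $H_r(\delta)\ge r\delta$ for $r\le\delta$. For (c), note that $\sum_i\Psi_i\le2\bar\psi(\delta)$, and that $\Psi_i<2\bar\psi(4^{-n}r_i)$ for $1\le n<n_i$. These scales $4^{-n}r_i$ are distinct and have the form $4^{-j}\delta$ with $j\ge1$.
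\end{proof}

\subsection{The potential}

Let $F:\reals^d\to\reals$ be convex and Lipschitz, and let $\boldsymbol\xi$ be a standard Gaussian vector. Define
\[
V_{J+1}=F~,\qquad V_i(\vv)=-\frac1{\eta_i}\ln\E\,e^{-\eta_iV_{i+1}(\vv+r_i\boldsymbol\xi)}~,\qquad\cV(F)=V_0(\mathbf0)~.
\]
Each $V_i$ is Lipschitz. It is also convex, because a convolution of log-concave functions is log-concave~\cite{Prekopa}. We associate with $F$ a Markov chain $\vv_0=\mathbf0,\vv_1,\ldots,\vv_{J+1}$. Given $\vv_i$, the density of $\vv_{i+1}$ with respect to $N(\vv_i,r_i^2\mi)$ is
\begin{equation}
\exp\big(\eta_iV_i(\vv_i)-\eta_iV_{i+1}(\vv_{i+1})\big)~.
\label{kernel}
\end{equation}
We write $\E_F$ for expectation under this chain, and $\vv$ for its last point. The density \eqref{kernel} is log-concave in $\vv_{i+1}$, so the Brascamp--Lieb inequality~\cite{BL} gives, for every Lipschitz $h$,
\begin{equation}
\Var\big(h(\vv_{i+1})\mid\vv_i\big)\le r_i^2\,\E\big[\|\nabla h(\vv_{i+1})\|^2\mid\vv_i\big]~.
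\label{poincare}
\end{equation}

\begin{Remark}
If all the rates were equal, $\vv$ would follow the usual Gibbs posterior of $F$ under a Gaussian prior. For a sum of squared losses its mean would be a ridge-regression solution. Unequal rates let the posterior concentrate faster at fine scales than at coarse ones.
\end{Remark}

For a Lipschitz function $h$ let $h_i(\vv_i)=\E_F[h(\vv)\mid\vv_i]$ and $D_ih=h_{i+1}(\vv_{i+1})-h_i(\vv_i)$. Define the positive semi-definite form $\langle h,f\rangle_F=\sum_{i=0}^J\eta_i\,\E_F[D_ih\,D_if]$.

\begin{lemma}
\label{lem:chain}
(a) If $f$ is convex and Lipschitz, then for $\theta\ge0$,
\[
\frac{d}{d\theta}\cV(F+\theta f)=\E_{F+\theta f}f~,\qquad
\frac{d}{d\theta}\E_{F+\theta f}h=-\langle h,f\rangle_{F+\theta f}~.
\]
(b) Let $s(\vv)=\vx^\top\vv-z$ with $\|\vx\|\le1$, and let $h$ be an $L$-Lipschitz function of $s(\vv)$. Then
\[
\langle h,h\rangle_F\le L^2\min\big\{\phi(\delta),\ 4\,\E_F\,\phi(s(\vv))\big\}~.
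\]
\end{lemma}
\begin{proof}
All functions involved grow at most linearly and all densities have Gaussian tails, so we may differentiate under the integral.

(a) Downward induction on $i$ gives $\partial_\theta V_i=f_i$, and $i=0$ is the first claim. By \eqref{kernel}, the log-density of the chain then has derivative $-\sum_i\eta_iD_if$. The second claim follows because $\E[h\,D_if]=\E[D_ih\,D_if]$.

(b) We may assume that $L=1$ and, after subtracting a constant, that $|h|\le|s(\vv)|$. For a unit vector $\ve$,
\[
\ve^\top\nabla h_i(\vv_i)=r_i^{-2}\,\mathrm{Cov}\big(h_{i+1}(\vv_{i+1}),\,\ve^\top\vv_{i+1}\mid\vv_i\big)~.
\]
By Cauchy--Schwarz, \eqref{poincare} and downward induction, every $h_i$ is $1$-Lipschitz. Thus $\E(D_ih)^2\le r_i^2\le H_{r_i}(\delta)$, which is the first bound.

For the second, split $h_{i+1}$ into its clipping to $[-r_i,r_i]$ and a remainder. The remainder is $1$-Lipschitz, and its gradient vanishes almost everywhere on $\{|h_{i+1}|\le r_i\}$. Applying \eqref{poincare} to the remainder,
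\[
\E(D_ih)^2\le2\,\E\min\{h_{i+1}^2,r_i^2\}+2r_i^2\Pr\big[|h_{i+1}|>r_i\big]\le4\,\E H_{r_i}(h_{i+1})\le4\,\E H_{r_i}(s(\vv))~.
\]
The last step uses Jensen's inequality and $|h|\le|s(\vv)|$. Multiply by $\eta_i$ and sum.
\end{proof}

\subsection{The algorithm}

The algorithm maintains a sum $F_t$ of convex surrogate losses, starting from $F_0=0$, and the potential
\begin{equation}
\Phi_t=\max_{\vp\in\reals^d}\Big\{\cV\big(F_t+\vp^\top\vv\big)-U\|\vp\|\Big\}~.
\label{potential}
\end{equation}
The maximum is attained. Indeed, the first term is continuous in $\vp$, and by Jensen's inequality it is at most the mean of $F_t$ under a fixed centered Gaussian. Round $t$ proceeds as follows.
\begin{enumerate}
\item Let $\vp$ attain $\Phi_{t-1}$, put $F=F_{t-1}+\vp^\top\vv$, and play $\vw_t=\E_F\vv$.
\item Receive $\vx_t$ and $\ell_t$. Let $z_t=\vw_t^\top\vx_t$, $g_t\in\partial\ell_t(z_t)$ and $s_t(\vv)=\vv^\top\vx_t-z_t$.
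\item Call the round {\em flat} if $g_t^2\phi(\delta)\le\eps(P+|g_tz_t|)/10$, and {\em curved} otherwise.
\item Set $F_t=F_{t-1}+f_t$, where $f_t=g_ts_t$ on flat rounds and $f_t=g_ts_t+8g_t^2\phi(s_t)$ on curved rounds.
\end{enumerate}

\begin{theorem}
\label{thm:step}
On every round $\|\vw_t\|\le U$. On curved rounds $\Phi_t\ge\Phi_{t-1}$, and on flat rounds $\Phi_t\ge\Phi_{t-1}-g_t^2\phi(\delta)/2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:chain}(a), moving $\vp$ in a unit direction $\ve$ changes $\cV(F)$ at rate $\ve^\top\vw_t$. Since $\vp$ is a maximizer, this rate is at most $U$. Hence $\|\vw_t\|\le U$ and $|g_t|\le G$.

Let $m(\theta)=\E_{F+\theta f_t}f_t$. Using the same $\vp$ in \eqref{potential} gives $\Phi_t-\Phi_{t-1}\ge\int_0^1m(\theta)\,d\theta$. Note that $\E_Fs_t=0$. On a flat round $m(0)=0$ and $m'\ge-g_t^2\phi(\delta)$ by Lemma~\ref{lem:chain}, which proves the claim.

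On a curved round put $q=8g_t^2\phi(s_t)$ and $b(\theta)=\E_{F+\theta f_t}q$, so that $m(0)=b(0)$. By Lemma~\ref{lem:scales}(a), $q$ and $f_t$ are functions of $s_t$ with Lipschitz constants $|g_t|/4$ and $5|g_t|/4$. Lemma~\ref{lem:chain} and Cauchy--Schwarz give $b'\le\frac5{32}b$ and $m'\ge-\frac{25}{32}b$. Therefore $m(\theta)\ge b(0)\big(1-\frac{25}{32}e^{5/32}\big)\ge0$ on $[0,1]$.
\end{proof}

\section{Analysis}

The analysis has three parts. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \eqref{formula} describes the min-max regret at every horizon. Theorem~\ref{thm:exact} gives the exact leading constant. We then evaluate the results for common losses.

\begin{theorem}
\label{thm:upper}
For all $d$ and $T$, $\ R_T(U)\le C\big(M_T(U)+\sqrt d\,GU\big)$.
\end{theorem}
\begin{proof}
Run the algorithm with any $\eps\in(0,1]$ and fix $\|\vu\|\le U$. We first bound $\Phi_T$. Let $Q_i=N(\vu,r_{i+1}^2\mi)$. For any $F$, the Gibbs variational inequality gives
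\[
V_i(\vv)\le\E_{Q_i}V_{i+1}+\frac1{\eta_i}\left(d\ln\frac{r_i}{r_{i+1}}+\frac{dr_{i+1}^2+\|\vu-\vv\|^2}{2r_i^2}-\frac d2\right).
\]
We use it at $\vv=\mathbf0$ for $i=0$, and average it over $\vv\sim Q_{i-1}$ for $i\ge1$. In both cases $\E\|\vu-\vv\|^2\le dr_i^2$, so the parenthesis has mean at most $\frac32dn_i$. Moreover $\E_{Q_J}\vp^\top\vv\le U\|\vp\|$ and $\E_{Q_J}F_T\le F_T(\vu)+2GTr_{J+1}$. By Lemma~\ref{lem:scales}(c),
\[
\Phi_T\le F_T(\vu)+N~,\qquad N=C\big(\Gamma(\eps)+\sqrt d\,GU\big)~.
\]
Write $s_t=s_t(\vu)$. Let $c_t=g_t^2\phi(\delta)/2$ on flat rounds and $c_t=8g_t^2\phi(s_t)$ on curved rounds. Since $\Phi_0\ge0$, Theorem~\ref{thm:step} yields
\begin{equation}
-\sum_tg_ts_t\le N+\sum_tc_t~.
\label{linear}
\end{equation}

Next we bound $Z=\sum_t|g_tz_t|$ by taking $\vu=\mathbf0$. Then $s_t=-z_t$, and $c_t\le(P+|g_tz_t|)/4$ on both kinds of rounds. As $g_tz_t\ge-P$, the left side of \eqref{linear} is at least $Z-2PT$. Hence
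\begin{equation}
Z\le\tfrac43N+3PT~.
\label{tension}
\end{equation}

Return to a general $\vu$, and let $B_t,K_t$ be the functions of Lemma~\ref{lem:loss} for $(\ell_t,z_t,g_t)$. We claim that $c_t\le K_t(s_t)/20$. On flat rounds this holds by definition. On curved rounds, Lemmas~\ref{lem:loss}(b) and~\ref{lem:scales}(b) give $g_t^2\phi(s)\le10^{-3}K_t(s)$ whenever $|s|\le\delta$ and $|z_t+s|\le U$. This settles the case $|s_t|\le\delta$. If $|s_t|>\delta$, apply it to $s'=\delta\,\mathrm{sign}(s_t)$ and use $\eps(P+|g_tz_t|)<10g_t^2\phi(\delta)$ to get
\[
g_t^2\phi(\delta)\le2\cdot10^{-3}\big(B_t(s')+\eps|g_t|\delta\big)~.
\]
Multiply by $2|s_t|/\delta$. By Lemma~\ref{lem:scales}(b) and the convexity of $B_t$ we obtain $g_t^2\phi(s_t)\le4\cdot10^{-3}K_t(s_t)$, which proves the claim.

The regret against $\vu$ equals $-\sum_tg_ts_t-\sum_tB_t(s_t)$, so we may assume that $\sum_tg_ts_t\le0$. Then the negative terms make up at least half of $\sum_t|g_ts_t|$, and Lemma~\ref{lem:loss}(a) gives $\sum_t|g_ts_t|\le4\big(\sum_tB_t(s_t)+PT+Z\big)$. Consequently
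\[
\sum_tc_t\le\frac14\sum_tB_t(s_t)+\frac\eps4(PT+Z)~.
\]
By \eqref{linear} and \eqref{tension} the regret is at most $\frac43N+\eps PT$. It remains to optimize over $\eps$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $d\ge2$ and $T$, $\ M_T(U)\le C\big(R_T(3U)+\sqrt d\,GU\big)$.
\end{theorem}

Here and in the next lemma, $G$, $P$ and the tests refer to the radius $U$. The lemma turns any collection of tests into an adversary.

\begin{lemma}
\label{lem:adversary}
Let $2\le k\le d$ and $0<\eps\le1$. For each $j$ in a finite set $\mathcal J$ of nonnegative integers, fix a test with $s\le4^{-j}U/\sqrt k$ and $|g|s\ge5W$, and let $\mathrm{val}_j$ be its value. Then
\[
R_T(3U)\ge\min\Big\{\frac{\eps PT}4,\ \frac k{200}\sum_{j\in\mathcal J}\mathrm{val}_j\Big\}~.
\]
\end{lemma}
\begin{proof}
Choose $\ell_0\in\cL$, $|z_0|\le U$ and $g_0\in\partial\ell_0(z_0)$ with $g_0z_0\le-P/2$. Let $z_1=-z_0$ and $g_1\in\partial\ell_0(z_1)$. By monotonicity of subgradients, $g_1z_1\ge P/2$. We call $z_0$ and $z_1$ the {\em anchors}.

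Let $\ve_0,\ldots,\ve_{k-1}$ be orthonormal and put $\rho_j=4^{-j}U/\sqrt k$. The adversary keeps a vector $\bar\vu$, initially $2U\ve_0$. It runs one {\em phase} for each pair $(i,j)\in\{1,\ldots,k-1\}\times\mathcal J$, in lexicographic order. After the last phase it plays $\vx_t=\mathbf0$.

Consider phase $(i,j)$, with test $(\ell,z,g,s)$. Let $\beta=s/(2\rho_j)\le\frac12$. Pick an anchor $z_a$ for which $g_az_a$ and $gz$ do not have the same sign, and let $p=|g_az_a|/(|g_az_a|+|gz|)$. Then
\begin{equation}
p\,gz+(1-p)\,g_az_a=0~,\qquad pW\ge\frac{P}{P+2|gz|}\,\eps(P+|gz|)\ge\frac{\eps P}2~.
\label{balance}
\end{equation}
With probability $1-p$, a round uses the loss $\ell_0$ and the input $z_a\ve_0/(2U)$. With probability $p$ it is a {\em probe}, which uses the loss $\ell$ and the input
\[
\vx_t=\frac{z-\sigma_t\beta\bar u_i}{2U}\,\ve_0+\sigma_t\beta\,\ve_i~,
\]
where $\sigma_t$ is a fresh uniform sign. The phase ends after $m=\lfloor(gs/(5W))^2\rfloor\ge1$ probes, or after round $T$. Then $\bar u_i$ moves by $-\frac32\rho_j\,\mathrm{sign}(g\sum_t\sigma_t)$, where the sum is over the probes of the phase and $\mathrm{sign}(0)=0$. The competitor $\vu$ is the final value of $\bar\vu$.

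From the start of phase $(i,j)$ onward, coordinate $i$ moves by at most $2\rho_j$. Thus $|\bar u_i|\le2\rho_0$ always, so $\|\vu\|^2\le8U^2$ and $\|\vx_t\|^2\le\frac14(1+1/\sqrt2)^2+\frac14<1$.

The current $\bar\vu$ predicts $z$ on a probe and $z_a$ otherwise. By \eqref{balance}, zero is a subgradient at $\bar\vu$ of the expected loss of the round. So no proper algorithm has smaller expected loss than $\bar\vu$, and it suffices to compare $\bar\vu$ with $\vu$. Their predictions differ only on probes, where $\vu^\top\vx_t=z+\sigma_t\beta(u_i-\bar u_i)$. This lies within $s$ of $z$, hence
\[
\ell(z)-\ell(\vu^\top\vx_t)\ge-g\sigma_t\beta(u_i-\bar u_i)-W~.
\]
Condition on the set of probe rounds, which is independent of the signs. The moves of later phases have mean zero and are independent of the signs of this phase. A sum of $n$ signs has mean absolute value at least $\sqrt{n/3}$, by its second and fourth moments. A phase with $n\le m$ probes therefore contributes at least
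\[
\tfrac34|g|s\sqrt{n/3}-nW\ge nW~,
\]
where we used $|g|s\ge5W\sqrt n$. So the expected regret is at least the expected total cost of all probes.

Suppose that with probability at least $\frac12$ all phases reach their $m$ probes within $T$ rounds. Since $mW\ge\mathrm{val}_j/50$ and $k-1\ge k/2$, we obtain the second term of the minimum. Otherwise each round belongs to a phase with probability at least $\frac12$, and \eqref{balance} gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eps$. Let $\mathcal J$ be the set of $j$ with $\psi_\eps(4^{-j}\delta)>10G4^{-j}\delta$, which is finite by \eqref{crude}. For $j\in\mathcal J$ choose a test with $s\le4^{-j}\delta$ and value at least $\psi_\eps(4^{-j}\delta)/2$. This value exceeds $5|g|s$, so $|g|s\ge5W$. The other indices contribute at most $14\sqrt d\,GU$ to $\Gamma(\eps)$. Lemma~\ref{lem:adversary} with $k=d$ thus gives
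\[
\min\{\eps PT,\Gamma(\eps)\}\le N:=400R_T(3U)+14\sqrt d\,GU\qquad\textrm{for all }\eps\in(0,1]~.
\]
If $2N\le PT$, take $\eps=2N/(PT)$. Then $\Gamma(\eps)\le N$ and $M_T(U)\le3N$. Otherwise take $\eps=1$. Then $\Gamma(1)\le\frac83\sqrt d\,GU$ by \eqref{crude}, and again $M_T(U)\le3N$.
\end{proof}

\subsection{The exact leading constant}

As $T$ grows we can dispense with the constants, the change of radius and the condition $d\ge2$. No smoothness is assumed.

\begin{theorem}
\label{thm:exact}
For every $d\ge1$,
\[
\lim_{T\to\infty}\frac{R_T(U)}{\ln T}=\frac d{2\alpha}~,
\]
where the right side is $+\infty$ if $\alpha=0$.
\end{theorem}

The lower bound uses a mixture of two examples in which the anchor adds almost no curvature.

\begin{lemma}
\label{lem:mixture}
For every $\alpha'>\alpha$ there are $\nu_0>0$ and a random tuple $(\ell,z,\kappa)$ taking two values, with $\ell\in\cL$ differentiable at $z$, $|z|<U$ and $\kappa\ge0$, such that $\tau=z\ell'(z)$ satisfies
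\[
\E\tau=0~,\qquad\sigma^2:=\E\tau^2>0~,\qquad\E\kappa\le\alpha'\sigma^2~,
\]
and $\ell(z(1+\Delta))\le\ell(z)+\tau\Delta+\kappa\Delta^2/2$ for all $|\Delta|\le\nu_0$.
\end{lemma}
\begin{proof}
A convex function has a second-order Taylor expansion at almost every point, and we call such points regular. The coefficient $\ell''$ is the density of the absolutely continuous part of the nonnegative measure $d\ell'$. Suppose that $\ell''\ge\alpha'\ell'^2$ almost everywhere on $(-U,U)$. Then $d(\ell'e^{-\alpha'\ell})=e^{-\alpha'\ell}(d\ell'-\alpha'\ell'^2dz)\ge0$, so $e^{-\alpha'\ell}$ is concave. As $\alpha'>\alpha$, some $\ell_1\in\cL$ must therefore have a regular point $0<|z_1|<U$ with $\ell_1''(z_1)<\alpha'\ell_1'(z_1)^2$. Put $\tau_1=z_1\ell_1'(z_1)\ne0$, and choose $\beta>0$ with $z_1^2\ell_1''(z_1)+\beta|\tau_1|<\alpha'\tau_1^2$.

Since $P>0$, the slope of some $\ell_0\in\cL$ has constant sign and is bounded away from zero near the origin. There $\ell_0''$ is integrable and $1/|z|$ is not. So on each side of the origin there is a regular point $|z_0|<U$ at which $\tau_0=z_0\ell_0'(z_0)$ is nonzero and $z_0^2\ell_0''(z_0)\le\beta|\tau_0|$. Choose the side on which $\tau_0\tau_1<0$.

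Give $(\ell_1,z_1)$ probability $p$ and $(\ell_0,z_0)$ probability $1-p$, where $p|\tau_1|=(1-p)|\tau_0|$. Then $\E\tau=0$ and
\[
\E[z^2\ell''(z)]\le p\big(z_1^2\ell_1''(z_1)+\beta|\tau_1|\big)<\alpha'p\tau_1^2\le\alpha'\sigma^2~.
\]
Take $\kappa$ slightly larger than $z^2\ell''(z)$, and then $\nu_0$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
{\em Lower bound.} Fix $\alpha'>\alpha$ and the mixture of Lemma~\ref{lem:mixture}. Let $\bar z<U$ be the larger value of $|z|$. Choose $\vu_0$ with $\bar z<\|\vu_0\|<U$. Choose a basis $\vb_1,\ldots,\vb_d$ with $\vu_0^\top\vb_i=1$, so close to $\vu_0/\|\vu_0\|^2$ that $\bar z\|\vb_i\|<1$. Now fix $\nu>0$ so small that $\bar z\|\vb_i\|\le1-\nu$, that $3\nu/(1-\nu)\le\nu_0$, and that $\|\vu\|\le U$ whenever $|\vu^\top\vb_i-1|\le2\nu$ for all $i$.

For each $i$ the adversary plays the following game of $n=\lfloor T/d\rfloor$ rounds, and it fills any remaining rounds with zero inputs. Let $t_0$ be a large constant, $\eta_t=1/(\alpha'\sigma^2(t+t_0))$ and $\zeta_0=1$. Round $t$ is {\em live} if $|\zeta_{t-1}-1|\le\nu$. On a live round, draw a fresh copy $(\ell_t,z_t,\kappa_t)$ of the mixture and set
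\[
\vx_t=z_t\vb_i/\zeta_{t-1}~,\qquad\zeta_t=\zeta_{t-1}(1-\eta_t\tau_t)~.
\]
On other rounds set $\vx_t=\mathbf0$ and $\zeta_t=\zeta_{t-1}$. For large $t_0$ we always have $|\zeta_t-1|\le2\nu$. The competitor $\vu$ is defined by letting $\vu^\top\vb_i$ be the final value $\zeta_n$ of game $i$. The inputs and the competitor obey their norm bounds.

In the rest of this part, $o(1)$ tends to zero as $t_0\to\infty$, uniformly in $t$ and $n$. The process $\zeta_t$ is a martingale with $\E(\zeta_n-1)^2\le\exp(\sigma^2\sum_t\eta_t^2)-1=o(1)$. By Chebyshev's inequality, all rounds are live with probability $1-o(1)$.

On a live round the expected loss is a convex function of $\vw_t^\top\vb_i$, with derivative $\E\tau/\zeta_{t-1}=0$ at $\zeta_{t-1}$. So the algorithm pays at least $\E\,\ell_t(z_t)$ in expectation. The competitor predicts $z_t(1+\Delta_t)$, where $\Delta_t=\zeta_n/\zeta_{t-1}-1$ and $|\Delta_t|\le\nu_0$. Let $\E_t$ denote expectation given the first $t$ rounds. Then $\E_t\Delta_t=-\eta_t\tau_t$, and since $\sigma^2\sum_{t'>t}\eta_{t'}^2\le\eta_t/\alpha'$,
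\[
\E_t\Delta_t^2\le\eta_t^2\tau_t^2+(1-\eta_t\tau_t)^2\big(e^{\eta_t/\alpha'}-1\big)\le(1+o(1))\frac{\eta_t}{\alpha'}~.
\]
The expected regret of a live round is thus at least
\[
\E_{t-1}\Big[-\tau_t\Delta_t-\frac{\kappa_t\Delta_t^2}2\Big]\ge\eta_t\sigma^2-(1+o(1))\frac{\eta_t\sigma^2}2=\frac{1-o(1)}{2\alpha'(t+t_0)}~.
\]
Summing over rounds and games gives $\liminf_TR_T(U)/\ln T\ge(1-o(1))\,d/(2\alpha')$. Let $t_0\to\infty$ and then $\alpha'\downarrow\alpha$.

{\em Upper bound.} Let $\alpha>0$. Given $\|\vw_t\|\le U$ and $g_t\in\partial\ell_t(\vw_t^\top\vx_t)$, define the affine function $h_t(\vv)=1-\alpha g_t\vx_t^\top(\vv-\vw_t)$. By exp-concavity, for $\|\vu\|\le U$,
\begin{equation}
h_t(\vu)\ge\exp\big(\alpha\ell_t(\vw_t^\top\vx_t)-\alpha\ell_t(\vu^\top\vx_t)\big)\ge e^{-2\alpha GU}~.
\label{tangent}
\end{equation}
Put $\rho=e^{-2\alpha GU}/(2\alpha G)$. Then $h_t\ge\alpha G\rho$ on the ball of radius $U+\rho$. Let $\mu$ be the uniform distribution on this ball, and define
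\[
\Omega_t=\min_\vp\Big\{\ln\int e^{-\vp^\top\vv}\prod_{t'\le t}h_{t'}(\vv)\,d\mu(\vv)+U\|\vp\|\Big\}~.
\]
Let $\vw_t$ be the mean of the distribution proportional to the integrand that attains $\Omega_{t-1}$. As in Section~\ref{sec:alg}, the minimum is attained and $\|\vw_t\|\le U$. The mean of $h_t$ under this distribution is $1$, so $\Omega_T\le\Omega_0\le0$.

Now restrict the integral to the ball of radius $\rho/\sqrt T$ around $\vu$ and apply Jensen's inequality. By Taylor's theorem, the average of $\ln h_t$ over this ball is at least $\ln h_t(\vu)-1/(2T)$. Therefore
\[
\sum_t\ln h_t(\vu)\le\frac d2\ln T+d\ln\Big(1+\frac U\rho\Big)+\frac12~.
\]
By \eqref{tangent}, the left side is at least $\alpha$ times the regret against $\vu$.
\end{proof}

\subsection{Regression and classification losses}

For a twice differentiable loss, $1/\alpha$ is the supremum of $\ell'^2/\ell''$. The limit in Theorem~\ref{thm:exact} is thus $d(U+Y)^2$ for the squared loss, and $de^U/2$ for the logistic and exponential losses. The following corollaries concern finite horizons. They are proved in \ref{app:square} and \ref{app:class}.

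\begin{corollary}
\label{cor:square}
For the squared loss with $|y|\le Y$, and for all $d\ge2$, $T\ge1$ and $U,Y>0$,
\[
R_T(U)\asymp\min\left\{TY^2,\ d(U+Y)^2\ln\Big(1+\frac{UY\sqrt T}{d(U+Y)^2}\Big)\right\}.
\]
The rate is attained by predicting zero if $U\ge Y\sqrt T$, and by \texttt{WEMM} with a suitable regularization constant otherwise.
\end{corollary}

\begin{corollary}
\label{cor:class}
Let $d\ge2$.
(a) For the hinge loss $\max\{0,1\pm z\}$, and for the absolute loss $|z-y|$ with $|y|\le1$, if $U\ge6$ then
\[
R_T(U)\asymp\min\big\{T,\ d^{1/4}\sqrt{UT},\ U\sqrt T\big\}~.
\]
(b) For the logistic loss $\ln(1+e^{\pm z})$, if $(d+U)^4\le T\le e^{U/6}$ then
\[
R_T(U)\asymp\min\big\{d^{1/4}\sqrt{UT},\ U\sqrt{T/\ln T}\big\}~.
\]
\end{corollary}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}\hline
Loss & Earlier lower bound & Earlier upper bound & This work\\\hline
Any, $T\to\infty$ & -- & $\frac d\alpha\ln T$~\cite{HAK} & $\sim\frac d{2\alpha}\ln T$\\
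Squared, $T\to\infty$ & $\Omega(dY^2\ln T)$~\cite{Vovk01,MHE} & $d(U+Y)^2\ln T$~\cite{MC} & $\sim d(U+Y)^2\ln T$\\
Logistic, as in Corollary~\ref{cor:class} & $\Omega(\sqrt{UT})$~\cite{HKL} & $O(U\sqrt T)$~\cite{Zinkevich} & $\asymp\min\{d^{1/4}\sqrt{UT},U\sqrt{T/\ln T}\}$\\
Hinge, absolute & -- & $O(U\sqrt T)$~\cite{Zinkevich} & $\asymp\min\{T,d^{1/4}\sqrt{UT},U\sqrt T\}$\\\hline
\end{tabular}
\caption{Regret of proper algorithms. The first two rows show leading terms.}
\label{tab:bounds}
\end{table}

Table~\ref{tab:bounds} places these results next to earlier ones. With regularization constant $b>1$, Moroshko and Crammer~\cite{MC} bound the regret of \texttt{WEMM} by $bU^2+\frac b{b-1}d(U+Y)^2\ln\big(1+\frac T{d(b-1)}\big)$. For $b=1+\sqrt{\ln T}$ this matches Theorem~\ref{thm:exact}. So \texttt{WEMM} has the optimal leading constant among proper algorithms, and being proper costs a factor of $(1+U/Y)^2$ over the bound of Vovk and Forster.

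\section{Learning in a Stochastic Environment}

Anchors are effective even when the examples are independent and identically distributed. Consider distributions on $\{\|\vx\|\le1,\,|y|\le Y\}$, and let the risk of $\vw$ be $\E(\vw^\top\vx-y)^2$. A proper estimator maps $n$ examples to a vector in $\reals^d$. Let $\mathcal E_n$ be the min-max value of its expected excess risk over the best vector of norm at most $U$.

\begin{theorem}
\label{thm:batch}
For $d\ge2$ and $U\ge Y$, $\ \mathcal E_n\asymp\min\{Y^2,\ UY/\sqrt n,\ dU^2/n\}$.
\end{theorem}
\begin{proof}
The upper bounds are known. The zero vector gives the first, and averaging the iterates of the algorithm of Corollary~\ref{cor:square} gives the second. For the third, constrained empirical risk minimization has expected excess risk $O(G^2d/(\lambda n))$ when the losses are $G$-Lipschitz and $\lambda$-strongly convex in the prediction~\cite{GS}. Here $G\le4U$ and $\lambda=2$.

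For the lower bound put
\[
a=\frac YU~,\qquad k=\min\big\{d-1,\lceil a\sqrt n\rceil\big\}~,\qquad\beta^2=\frac1{16}\min\Big\{\frac1k,\frac k{na^2}\Big\}~.
\]
Define $p$ by $p(1-\beta^2)/2=(1-p)a^2$, so that $\frac23a^2\le p\le\frac83a^2$. Draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^k$. With probability $1-p$ an example is $(a\ve_0,Y)$. Otherwise it is $((\ve_0+\sigma\ve_i)/\sqrt2,\,0)$, where $i$ is uniform in $\{1,\ldots,k\}$ and $\sigma$ is a sign with mean $\beta\theta_i$. Up to an additive constant, the risk of $\vw$ is
\[
\frac p{2k}\sum_{i=1}^k(w_i+\beta\theta_iw_0)^2+p(1-\beta^2)\Big(w_0-\frac U2\Big)^2~.
\]
This vanishes at a vector of squared norm $U^2(1+k\beta^2)/4\le U^2$, so it is the excess risk. Considering $w_0<U/4$ and $w_0\ge U/4$ separately, we see that it is at least $\frac{p\beta^2U^2}{32k}\,|\{i:\theta_iw_i\ge0\}|$.

The relative entropy between the laws of the sample under two vectors $\boldsymbol\theta$ that differ in one sign is $\frac{np}k\beta\ln\frac{1+\beta}{1-\beta}\le3np\beta^2/k\le\frac12$. By Pinsker's inequality, every estimator has $\Pr[\theta_iw_i\ge0]\ge\frac14$ for each $i$. Hence $\mathcal E_n\ge p\beta^2U^2/128\ge\beta^2Y^2/192$. Finally, $\beta^2\ge c\min\{1,\,1/(a\sqrt n),\,d/(na^2)\}$.
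\end{proof}

\section{Related work}

For prediction with expert advice, Vovk~\cite{Vovk98} showed that the best regret constant is determined by the mixability of the loss. Kivinen and Warmuth~\cite{KW} showed that averaging the experts' predictions gives a bound with the exp-concavity constant instead. Theorem~\ref{thm:exact} gives exp-concavity the same role for proper linear prediction that mixability has for experts. Hazan, Agarwal and Kale~\cite{HAK} proved logarithmic regret for exp-concave losses. Orabona, Cesa-Bianchi and Gentile~\cite{OCG}, and Moroshko and Crammer~\cite{MC}, replaced the horizon inside the logarithm by the loss of the competitor. This refinement is what makes \texttt{WEMM} optimal in Corollary~\ref{cor:square}.

Matching lower bounds were known for particular games, such as portfolio selection~\cite{OC} and linear or quadratic games~\cite{ABRT}. They show that a bound is tight for some loss in a class, while ours apply to each loss. Abernethy et al.~\cite{AABR} expressed the min-max regret as a supremum over stochastic processes, and our adversaries follow this view. Rakhlin and Sridharan~\cite{RS} characterized rates for general losses and function classes when the learner may be improper.

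The closest work is that of Hazan, Koren and Levy~\cite{HKL}. For proper logistic regression with $d\ge2$ they proved a lower bound of $\Omega(\sqrt{UT})$ at horizons below exponential in $U$, against the upper bound $O(U\sqrt T)$. They also showed that the exponent of $T$ is different for $d=1$. The idea of holding the optimum far from the origin with frequent short inputs comes from their constructions. We extend it to all losses, dimensions and scales, and prove that it is optimal. Improper algorithms avoid these bounds~\cite{KN,FKLMS}.

In the stochastic setting, Shamir~\cite{Shamir} proved a lower bound for proper estimators whose fast term is $(U^2+dY^2)/n$, and conjectured that constrained least squares attains it. Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{VZ} refuted this with a mixture of frequent and rare inputs, on which that estimator has excess risk $\Omega(d^{3/2}/n)$ for $Y=1$ and $U\asymp\sqrt d$. Theorem~\ref{thm:batch} gives $d^2/n$ in this case once $n\ge d^3$, for every proper estimator.

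Our algorithms also borrow known tools. Gaussian priors, quadratic surrogates and a constraint on the posterior mean are used by van der Hoeven, van Erven and Kot{\l}owski~\cite{HEK}. The upper bound of Theorem~\ref{thm:exact} is the familiar mixture argument of~\cite{OC,HAK}, applied to tangent surrogates. Exponential weights with one rate per scale appear in algorithmic chaining~\cite{GG,CGGG}, and nested Gibbs measures appear in the work of Asadi and Abbe~\cite{AA}. What we add is Lemma~\ref{lem:chain}(b), which charges the variance at each level to the curvature of the loss at that level's scale.

\section{Summary and Conclusions}

We determined the min-max regret of proper linear prediction for every convex loss. Its leading constant is $d/(2\alpha)$, and its order at finite horizons is given by \eqref{formula}. The results show that the weighted last-step min-max algorithm is optimal for the squared loss, and they give new rates for classification losses and for proper estimation.

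The general finite-horizon result loses a factor of three in the radius and an additive $\sqrt d\,GU$, although neither affects the corollaries. The nested algorithm is defined by high-dimensional integrals, and we make no claim that it is efficient. It would be useful to find a fast algorithm with regret $O(d^{1/4}\sqrt{UT})$ for the hinge loss.

\appendix

\section{Proof of Lemma~\ref{lem:loss}}
\label{app:loss}

Let $z'=z+s/2$ and $g'\in\partial\ell(z')$. Then $(g'-g)s\ge0$, and $g'-g$ is a subgradient of the nonnegative convex function $B$ at $s/2$. Hence
\begin{equation}
|g'-g|\,|s|\le2B(s)~.
\label{slopes}
\end{equation}

(a) If $gg'\le0$ then $|g|\le|g'-g|$, and \eqref{slopes} suffices. Otherwise $g'$ has the sign of $g$ and $|g'|\le|g|$, so $|g's|/2=g'z-g'z'\le|gz|+P$. Adding twice this to \eqref{slopes} gives the claim.

(b) If $B(s)\ge|gs|/4$ then $g^2s^2\le4G|s|B(s)$. Otherwise \eqref{slopes} gives $|g|/2\le|g'|\le3|g|/2$. The test $(\ell,z',g',|s|/2)$ then has cost
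\[
B(s)-2B(s/2)+\eps(P+|g'z'|)\le\tfrac32K(s)~.
\]
So $g^2s^2\le16\,(g's/2)^2\le24\,\psi_\eps(|s|)K(s)$.\qed

\section{Proof of Corollary~\ref{cor:square}}
\label{app:square}

Write $S=(U+Y)^2$, $Q=UY\sqrt T/S$ and $\rho_d=dS\ln(1+Q/d)$. Then $\frac12\min\{UY\sqrt T,dS\}\le\rho_d\le UY\sqrt T$.

{\em Upper bound.} If $U\ge Y\sqrt T$, predicting zero has regret at most $TY^2\le2\rho_d$. Assume now that $U<Y\sqrt T$, so that $\rho_d\le TY^2$. \texttt{WEMM} uses
\[
\ma_t=b\mi+\sum_{t'\le t}a_{t'}\vx_{t'}\vx_{t'}^\top~,\qquad a_t=\frac1{1-\vx_t^\top\ma_{t-1}^{-1}\vx_t}~,\qquad\vw_t=\ma_{t-1}^{-1}\sum_{t'<t}a_{t'}y_{t'}\vx_{t'}~.
\]
Its total loss is at most $b\|\vu\|^2+\sum_ta_t(y_t-\vu^\top\vx_t)^2$ for every $\vu$~\cite{MC}. Take $b\ge2$, so that $1\le a_t\le2$.

The best $\vu$ in the ball has loss at most $S$ per round and at most $TY^2$ in total. As in~\cite{MC}, the regret is therefore at most $bU^2+S\sum_{t\in I}(a_t-1)$, where $I$ indexes the $\lceil TY^2/S\rceil\le5TY^2/S$ largest weights. Let $\ma_t^I\preceq\ma_t$ be the matrix that retains only the rounds in $I$. For $t\in I$,
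\[
a_t=1+a_t\vx_t^\top\ma_{t-1}^{-1}\vx_t\le\det\ma_t^I/\det\ma_{t-1}^I~.
\]
Use $a_t-1\le2\ln a_t$ and bound the determinant by the trace. The regret is then at most
\[
bU^2+2dS\ln\Big(1+\frac{10TY^2}{bdS}\Big)~.
\]
This is at most $C\rho_d$ for $b=2Y\sqrt T/U$ if $Q\le d$, and for $b=2dS/U^2$ if $Q>d$.

{\em Lower bound.} Tripling $U$ changes $\rho_d$ by a constant factor, so it suffices to bound $R_T(3U)$. Let $g=U+2Y$. We have $GU\le2S$ and
\[
\frac{UY^2}{2g}\le\frac Y2\min\{U,Y\}\le P\le gU~.
\]
Consider the tests with label $-Y$, $z=U/2$ and $s\le U/2$. Their slope is $g$ and their cost is at most $2s^2+2\eps gU$. With $\lambda=\eps P$, this gives $\psi_\eps(r)\ge c\min\{S,Y^2r^2/\lambda\}$ for $r\le U$. Summing over scales and writing $\xi=\lambda T/(dS)$,
\[
M_T(U)\ge c\,dS\inf_{\xi>0}\Big\{\xi+\ln\Big(1+\frac{Q^2}{d^2\xi}\Big)\Big\}\ge c\rho_d~,
\]
as is seen by comparing $\xi$ with $Q/d$.

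For $Q\ge2$, apply Theorem~\ref{thm:lower} in dimension $k=\min\{d,\lfloor Q\rfloor\}$. It gives $R_T(3U)\ge c\rho_k-2\sqrt kS$. Here $\rho_k\ge\rho_d/3$, and $\rho_k/(\sqrt kS)=\sqrt k\ln(1+Q/k)$ tends to infinity with $Q$, uniformly in $k\le Q$. This proves the claim when $Q$ exceeds a universal constant $Q_0$.

For $Q\le Q_0$, use Lemma~\ref{lem:adversary} with $k=2$, $\mathcal J=\{0\}$ and $s=U/20$. The condition $gs\ge5W$ holds for $\eps\le1/400$, and we get $R_T(3U)\ge c\min\{\eps PT,S,gU/\eps\}$. Take $\eps=\min\{1/400,\sqrt{gU/(PT)}\}$. Since $S\ge UY\sqrt T/Q_0$,
\[
R_T(3U)\ge c\min\big\{PT,\,S,\,\sqrt{PTgU}\big\}\ge c\min\big\{TY^2,\,UY\sqrt T\big\}~.
\]
As $\rho_d\le UY\sqrt T$, the proof is complete.\qed

\section{Proof of Corollary~\ref{cor:class}}
\label{app:class}

(a) Here $G=P=1$. Predicting zero has regret at most $T$, and gradient descent has regret $O(U\sqrt T)$~\cite{Zinkevich}. If $T<\sqrt d\,U$ then $T\le d^{1/4}\sqrt{UT}$. Otherwise \eqref{crude} gives $\Gamma(\eps)\le3\sqrt d\,U/\eps$, and Theorem~\ref{thm:upper} with $\eps^2=\sqrt d\,U/T$ gives $R_T(U)\le Cd^{1/4}\sqrt{UT}$.

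For the lower bound, use Lemma~\ref{lem:adversary} at radius $U/3$, with $k=\min\{d,\lfloor U^2/9\rfloor\}$ and $\mathcal J=\{0\}$. Both families contain a loss that equals $1+z$ for $z\ge-1$. Test it at $z=s=U/(6\sqrt k)\ge\frac12$. Then $W\le3\eps s$, so for $\eps\le1/15$ we get $R_T(U)\ge c\min\{\eps T,\sqrt k\,U/\eps\}$. The best such $\eps$ gives $c\min\{T,k^{1/4}\sqrt{UT}\}$, as required.

(b) By symmetry it suffices to consider $\ell(z)=\ln(1+e^z)$. We have $G\le1$, $\frac14\le P\le1$ and $\ell''(z)\ge e^{-|z|}/4$. Put $\Lambda=\delta+\ln T$ and $\eps=U/\sqrt{T\Lambda}$, so the claimed rate has order $\eps T=U\sqrt{T/\Lambda}$. The assumptions imply $U\ge100$, $\eps\le1$, $d\Lambda\le T$ and $\delta^2/\eps\ge T^{1/4}$.

Consider a test and let $N=\ln(2+s^2/\eps)$. We claim that $W\ge\eps g^2N/16$.
\begin{itemize}
\item If $z\ge N/4$, then $W\ge\eps gz\ge\eps N/8$.
\item If $z\le-N/4$, then $g^2\le e^{-N/2}\le2/N$ and $W\ge\eps/4$.
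\item If $s\ge N/4$, then $W\ge\eps gN/8$ by \eqref{crude}.
\item Otherwise $W\ge\frac14s^2e^{-N/2}+\frac\eps4\ge\frac\eps8e^{N/2}\ge\eps N/16$.
\end{itemize}
Since $x/\ln(2+x)$ is increasing, the claim and \eqref{crude} give
\[
\psi_\eps(r)\le\frac1\eps\min\Big\{2r,\ \frac{16r^2}{\ln(2+r^2/\eps)}\Big\}~.
\]
Both expressions shrink by a factor of at least three when $r$ is divided by four. Hence $\Gamma(\eps)\le CU^2/(\eps\Lambda)=C\eps T$. Also $\sqrt d\,U\le\eps T$, so Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, use Lemma~\ref{lem:adversary} at radius $U/3$, with $k=d$, $\mathcal J=\{0\}$ and $\eps'=\eps/360$. Take $s=\delta/12$ and $z=s+\ln T$, so that $z+s\le U/3$ and $g\ge\frac12$. Since $\ell(z)=z+\ln(1+e^{-z})$, the bracket in the cost is at most $e^{-(z-s)}=1/T\le\eps'\Lambda$. Thus
\[
W\le3\eps'\Lambda=\frac\delta{120}\sqrt{\frac{d\Lambda}T}\le\frac{gs}5~,
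\]
and the lemma gives $R_T(U)\ge c\min\{\eps T,U^2/(\eps\Lambda)\}=c\,\eps T$.\qed

\end{document}
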